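# A short proof of the graphoid properties of possibilistic independence under Hisdal conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

De Campos and Huete defined five conditional independence relationships for possibility distributions on finite domains and established the graphoid axioms that each one satisfies. Two of the five depend on a similarity relationship, which must obey certain closure conditions. We give a short, self-contained proof of their result under their hypotheses. The three asymmetric relationships are treated together, by means of one fact about Hisdal conditioning: if the conditional distributions given the different values of a variable are all similar, then the distribution obtained by ignoring that variable is similar to them too. Default conditioning turns out to be a particular case of similarity, so it needs neither a separate proof nor a positivity assumption.

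## 1. Introduction

Reasoning with independence statements requires rules for deriving new statements from known ones. The standard rules are the graphoid axioms [9]. Possibility theory admits several definitions of independence, and the valid rules vary with the definition.

This question has been approached in different ways. Fonck [7] studied a symmetrized equality of conditional distributions, as well as conditional non-interactivity. De Campos, Gebhardt and Kruse [2] gave an axiomatic treatment, Vejnarová [10,11] considered arbitrary continuous t-norms, and Ben Amor and Benferhat [1] examined qualitative relationships. De Campos and Huete compared the information available before and after conditioning, using Hisdal's rule in [3] and Dempster's rule in [4].

Our subject is the main result of [3], summarized in the table that closes Section 4 of that paper. It concerns five relationships, H1–H5, on finite domains. Under conditions on the similarity relationships recalled below, H1, H3 and H4 satisfy all the axioms other than Symmetry, and H2 and H5 satisfy all the axioms other than Intersection. For H3, Intersection is stated there for strictly positive distributions.

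Most of the work in [3] goes into Decomposition and Intersection. Each is proved four times: for equality, for default conditioning, and for two kinds of similarity (Propositions 1, 8, 10 and 11 of that paper). We know of no later simplification of the proofs for H3 and H4. Here these arguments are replaced by one short proposition, after which each axiom is a chain of equalities. Two observations make this possible. First, conditioning on a most possible value gives an explicit lower bound, which handles both kinds of similarity at once. Second, default conditioning merely merges an interval of distributions into one class, so H3 is an instance of H4. For H2 and H5 we use standard arguments, written out to make the proof complete.

Sections 2 and 3 fix the notation and the axioms. Section 4 contains the proof and ends with the full statement (Theorem 1). Section 5 offers some closing comments.

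## 2. Possibility distributions

We consider finitely many variables, each with a finite nonempty domain. The letters X, Y, Z, W denote disjoint sets of variables, and x, y, z, w denote their values, which range over the product domains D_X, D_Y, D_Z, D_W. The empty set of variables has a single value.

A *possibility distribution* is a function from a domain into [0,1] whose maximum is 1. Distributions are ordered pointwise, and ∧ denotes the minimum. A joint distribution π on all the variables is fixed throughout. Its marginals are obtained by maximization, for example π(xz) = max_y π(xyz). We write π_X for the marginal on X.

**Definition 1** (Hisdal conditioning [8,6]). The conditional distribution of X given z is

$$
\pi_h(x\mid z)=\begin{cases}\pi(xz)&\text{if }\pi(xz)<\pi(z),\\ 1&\text{if }\pi(xz)=\pi(z).\end{cases}\tag{1}
$$

This is a possibility distribution on D_X for every z, even when π(z) = 0. For a fixed value of π(z), the right-hand side of (1) is a nondecreasing function of π(xz).

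## 3. Conditional independence: the axioms

We read I(X|Z|Y) as "X is independent of Y given Z". The axioms are numbered as in [3]:

- **A1. Trivial Independence:** I(X|Z|∅).
- **A2. Symmetry:** I(X|Z|Y) ⇒ I(Y|Z|X).
- **A3. Decomposition:** I(X|Z|Y∪W) ⇒ I(X|Z|Y).
- **A4. Weak Union:** I(X|Z|Y∪W) ⇒ I(X|Z∪Y|W).
- **A5. Contraction:** I(X|Z|Y) and I(X|Z∪Y|W) ⇒ I(X|Z|Y∪W).
- **A6. Intersection:** I(X|Z∪W|Y) and I(X|Z∪Y|W) ⇒ I(X|Z|Y∪W).

Only A2 changes the first argument, so X may be held fixed in checking the others.

## 4. Possibilistic independence relationships

The definitions in this section are those of [3]. We begin with H4, since H1 and H3 will be obtained from it.

### 4.1. Similarity of conditional distributions

**Definition 2.** An equivalence relationship ≃ among the possibility distributions on D_X has

- the *maximum property* if the maximum of a nonempty finite family of members of a class belongs to that class;
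- the *limit property* if equivalent distributions take the value 1 at the same points;
- the *sandwich property* if p ≤ r ≤ q and p ≃ q imply r ≃ p.

We call ≃ *admissible* if it has the maximum property and at least one of the other two.

**Definition 3 (H4).** I(X|Z|Y) ⇔ π_h(·|yz) ≃ π_h(·|z) for all y, z.

**Proposition 1.** *Let ≃ be admissible and fix z. If the distributions π_h(·|yz), y ∈ D_Y, all belong to one class, then π_h(·|z) belongs to that class.*

**Proof.** Put q_y = π_h(·|yz), r = π_h(·|z) and s = max_y q_y. Choose k ∈ D_Y with π(kz) = π(z). By the maximum property, q_k ≃ s. We need two facts.

(a) *q_k ≤ r.* This follows from the monotonicity of (1), since π(xkz) ≤ π(xz) and π(kz) = π(z).

(b) *r(x) = s(x) whenever s(x) < 1.* At such a point, q_y(x) = π(xyz) < π(yz) for every y. Maximizing over the finite set D_Y gives s(x) = π(xz) < π(z), so r(x) = s(x).

Hence q_k ≤ r ≤ s, and under the sandwich property we are done. Under the limit property, s(x) = 1 implies q_k(x) = 1 and therefore r(x) = 1. Together with (b), this gives r = s. □

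**Proposition 2.** *If ≃ is admissible, H4 satisfies A1 and A3–A6.*

**Proof.** Write [z] for the class of π_h(·|z), and likewise [yz], [zw] and [yzw]. Then I(X|Z|Y) says that [yz] = [z] for all y, z.

*Trivial Independence* is the identity [z] = [z].

*Contraction* is the chain [yzw] = [yz] = [z].

*Decomposition and Weak Union.* If [yzw] = [z] for all y, z, w, then [yzw] does not depend on w. Proposition 1, with Z∪Y and W in place of Z and Y, gives [yz] = [yzw] = [z]. This contains both conclusions.

*Intersection.* The hypotheses give [yzw] = [yz] = [yzw′] = [zw′] = [y′zw′] for all y, y′, z, w, w′. Proposition 1, with Y∪W in place of Y, gives [yzw] = [z]. □

Proposition 2 follows the familiar probabilistic pattern, in which independence means that P(x|yz) does not depend on y (see Dawid [5]). Some ingredients of Proposition 1 already occur in [3]. Fact (b) is the first case in the proof of Proposition 10 there, and the bounds q_k ≤ r ≤ s are Eq. (13) there, where the existence of a suitable k is shown by contradiction. To our recollection, a closure condition analogous to the conclusion of Proposition 1 is used as a hypothesis on ≃ for Dempster conditioning in [4].

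### 4.2. Equality and default conditioning

**Definition 4 (H1).** I(X|Z|Y) ⇔ π_h(·|yz) = π_h(·|z) for all y, z.

Default conditioning returns to the marginal whenever the conditional distribution is no more informative than the marginal. For a distribution p on D_X, put

$$
d(p)=\begin{cases}\pi_X&\text{if }p\ge \pi_X,\\ p&\text{otherwise.}\end{cases}
$$

The default conditional distribution of X given z is d(π_h(·|z)).

**Definition 5 (H3).** I(X|Z|Y) ⇔ d(π_h(·|yz)) = d(π_h(·|z)) for all y, z.

**Corollary 1.** *H1 and H3 satisfy A1 and A3–A6.*

**Proof.** H1 is H4 for equality, whose classes are singletons. H3 is H4 for the relationship d(p) = d(q), whose classes are {p : p ≥ π_X} and singletons. Each of these sets is closed under maxima and contains every distribution lying between two of its members. Both relationships are therefore admissible, and Proposition 2 applies. □

The second relationship depends on π_X, which is harmless because π and X are fixed. That H1 is an instance of H4 was remarked in [3], whereas H3 was treated separately there.

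A single example shows that Symmetry can fail for all three relationships.

**Example 1.** Let X, Y, Z take values in {0,1}, and let 0 < b < 1. Define π(xyz) by

π(000) = 1, π(010) = b, π(100) = π(110) = b/2, and π(xy1) = 1 for all x, y.

Whether or not y is given, the conditional distribution of X is (1, b/2) for z = 0 and (1,1) for z = 1. So I(X|Z|Y) holds for H1, H3 and H4.

The conditional distribution of Y is (1,b) given z = 0, but it is (1,1) given x = 1 and z = 0. Since π_Y = (1,1), default conditioning changes neither. Thus I(Y|Z|X) fails for H1 and H3. It also fails for H4 whenever ≃ distinguishes (1,b) from (1,1).

### 4.3. Non-interactivity and inclusion

Suppose now that an equivalence relationship ≃ is given among the distributions on each set of variables.

**Definition 6.** We call ≃ *compatible* if it is preserved by marginalization and by combination:

- p(xy) ≃ p′(xy) implies max_y p(xy) ≃ max_y p′(xy);
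- p(xz) ≃ p′(xz) and q(yz) ≃ q′(yz) imply p(xz) ∧ q(yz) ≃ p′(xz) ∧ q′(yz).

The expressions on either side of ≃ are read as functions of their arguments. Every minimum to which we apply ≃ dominates a marginal of π, and so is normalized.

**Definition 7 (H5).** I(X|Z|Y) ⇔ π(xyz) ≃ π(xz) ∧ π(yz).

**Proposition 3.** *If ≃ is compatible, H5 satisfies A1–A5.*

**Proof.** *Trivial Independence* holds because π(xz) = π(xz) ∧ π(z), and *Symmetry* because ∧ is commutative.

*Decomposition* follows by maximizing over w in π(xyzw) ≃ π(xz) ∧ π(yzw).

*Weak Union and Contraction.* In both we may assume I(X|Z|Y), in the former by Decomposition. Combining each side of π(xyz) ≃ π(xz) ∧ π(yz) with π(yzw), and using π(yzw) ≤ π(yz), we obtain

π(xyz) ∧ π(yzw) ≃ π(xz) ∧ π(yzw).

So π(xyzw) is equivalent to the left side if and only if it is equivalent to the right side. That is, I(X|Z∪Y|W) ⇔ I(X|Z|Y∪W). □

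**Definition 8 (H2).** I(X|Z|Y) ⇔ π_h(x|z) ≤ π_h(x|yz) for all x, y, z.

As in [3], we identify H2 with conditional non-interactivity, whose axiomatic properties appear in Fonck [7]. For the identification we use the known description of (1) as the residuum of the minimum [7,11].

**Corollary 2.** *H2 coincides with H5 when ≃ is equality. Consequently, it satisfies A1–A5.*

**Proof.** Put t = π_h(x|z). Then

t ≤ π_h(x|yz) ⇔ t ∧ π(yz) ≤ π(xyz),

because both sides are true if π(xyz) = π(yz), and both say t ≤ π(xyz) otherwise. By (1), t ∧ π(z) = π(xz). Since π(yz) ≤ π(z), it follows that t ∧ π(yz) = π(xz) ∧ π(yz).

Thus H2 says that π(xz) ∧ π(yz) ≤ π(xyz) for all x, y, z, and the reverse inequality always holds. Equality is compatible, so Proposition 3 applies. □

The following example, due to Vejnarová [11, Example 2], shows that Intersection can fail for H2, and hence for H5.

**Example 2.** Let X, Y, W take values in {0,1}, with π(xyw) = 1 if x = y = w and π(xyw) = 1/2 otherwise. Then

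π(xyw) = π(xw) ∧ π(yw) = π(xy) ∧ π(yw),

so I(X|W|Y) and I(X|Y|W) hold. At (x,y,w) = (1,0,0), however, π(xyw) = 1/2 while π(x) ∧ π(yw) = 1. So I(X|∅|Y∪W) fails.

Propositions 2 and 3, their corollaries and the two examples together prove the result of [3], with no positivity assumption for H3.

**Theorem 1.** *For every possibility distribution on finitely many variables with finite domains, the axioms marked ✓ below hold. Those marked – fail in general.*

| Relationship | A1 | A2 | A3 | A4 | A5 | A6 |
|---|---|---|---|---|---|---|
| H1 | ✓ | – | ✓ | ✓ | ✓ | ✓ |
| H2 | ✓ | ✓ | ✓ | ✓ | ✓ | – |
| H3 | ✓ | – | ✓ | ✓ | ✓ | ✓ |
| H4, with ≃ admissible | ✓ | – | ✓ | ✓ | ✓ | ✓ |
| H5, with ≃ compatible | ✓ | ✓ | ✓ | ✓ | ✓ | – |

## 5. Concluding remarks

In proving the axioms for H1, H3 and H4, the formula for Hisdal conditioning was used only in facts (a) and (b). Everything else concerns a class-valued function that does not depend on some of its arguments. This also explains why Intersection requires no positivity: the class [yzw] is defined for every combination of values, so y and w can always be changed one at a time.

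The proof of Proposition 2 applies unchanged to any everywhere-defined conditioning operator and any equivalence relationship for which the conclusion of Proposition 1 holds. For a new definition of this type, checking that one statement suffices to obtain A1 and A3–A6.

## References

[1] N. Ben Amor, S. Benferhat, Graphoid properties of qualitative possibilistic independence relations, Internat. J. Uncertainty, Fuzziness and Knowledge-Based Systems 13 (2005) 59–96.

[2] L.M. de Campos, J. Gebhardt, R. Kruse, Axiomatic treatment of possibilistic independence, in: Proc. ECSQARU'95, Lecture Notes in Computer Science 946, Springer, 1995, pp. 77–88.

[3] L.M. de Campos, J.F. Huete, Independence concepts in possibility theory: Part I, Fuzzy Sets and Systems 103 (1999) 127–152.

[4] L.M. de Campos, J.F. Huete, Independence concepts in possibility theory: Part II, Fuzzy Sets and Systems 103 (1999) 487–505.

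[5] A.P. Dawid, Conditional independence in statistical theory, J. Roy. Statist. Soc. Ser. B 41 (1979) 1–31.

[6] D. Dubois, H. Prade, Possibility Theory, Plenum Press, New York, 1988.

[7] P. Fonck, Conditional independence in possibility theory, in: Proc. 10th Conf. on Uncertainty in Artificial Intelligence, 1994, pp. 221–226; arXiv:1302.6806.

[8] E. Hisdal, Conditional possibilities, independence and noninteraction, Fuzzy Sets and Systems 1 (1978) 283–297.

[9] J. Pearl, Probabilistic Reasoning in Intelligent Systems, Morgan Kaufmann, San Mateo, 1988.

[10] J. Vejnarová, Conditional independence relations in possibility theory, in: Proc. ISIPTA'99, Ghent, 1999, pp. 343–351.

[11] J. Vejnarová, Conditional independence and Markov properties in possibility theory, in: Proc. 16th Conf. on Uncertainty in Artificial Intelligence, 2000; arXiv:1301.3900.
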